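# The Price of Curvature: Tight Sample Complexity of Riemannian Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-SPIDER finds an $\epsilon$-stationary point of a smooth stochastic objective on a Riemannian manifold from $O(\epsilon^{-3})$ samples, whatever the curvature. In flat space of fixed dimension, $\tilde O(\epsilon^{-2})$ samples suffice if they may be reused. We prove that this flat rate has no curvature independent counterpart, and we determine what replaces it. In every fixed dimension $d\ge6$, under mean-square smoothness, algorithms making polynomially many oracle calls have sample complexity $\tilde\Theta(\epsilon^{-5/2})$. Our bounds also match, up to logarithms, in the curvature, variance, smoothness and initial gap.

## 1 Introduction

We ask how many independent samples of $\xi$ are needed to find a point with $\|\nabla f(x)\|\le\epsilon$ for the problem
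$$\min_{x\in\mathcal M}\ f(x)\triangleq\mathbb E_\xi[f(x;\xi)],\tag{1}$$
where $\mathcal M$ is a complete Riemannian manifold of dimension $d$. We write $L$ for the smoothness, $\sigma^2$ for the gradient variance, and $\Delta$ for the initial gap.

Early rates for (1) deteriorated with the curvature of $\mathcal M$. Zhang, Zhang and Sra [1] removed this dependence with R-SPIDER, which attains the Euclidean rate $O(\epsilon^{-3})$. Their result suggests that curvature costs nothing in nonconvex stochastic optimization.

However, R-SPIDER discards each sample after one step. When data are the scarce resource, one makes many passes. In $\mathbb R^d$, a union bound over a grid then gives $\tilde O(d\sigma^2/\epsilon^2)$ samples. This argument does depend on curvature. A descent path can have length $\Delta/\epsilon$, and at curvature $-K$ the volume within that distance grows exponentially in
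$$\zeta\triangleq\sqrt K\,\Delta/\epsilon .$$
The union bound loses a factor $\zeta$, which brings us back to $\epsilon^{-3}$. We show that the true loss is $\sqrt\zeta$, until variance reduction caps it.

**Contributions.**

- We prove a lower bound of $\tilde\Omega(\sigma^2\epsilon^{-2}\sqrt\Lambda)$ samples in dimension six, where $\Lambda=\min\{\zeta,L\Delta/(\sigma\epsilon)\}$. It covers all randomized algorithms with arbitrary sample reuse. The number of oracle calls enters only through its logarithm. This is our main result.
- We match the bound with two algorithms. One is a curvature independent variant of R-SPIDER that uses $\tilde O(\sqrt d\,\epsilon^{-5/2})$ samples.
- We show that curvature has a cost even when every sample function is $L$-smooth, as assumed in [1]. The factor $\sqrt\zeta$ is then tight for $\zeta\le L\Delta/\sigma^2$.

| | Flat | Curvature in $[-K,K]$, $K\le1$ | Any curvature |
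|---|---|---|---|
| Previous upper bound | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2}+K^{1/2}\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| Previous lower bound | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| This work | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2}+K^{1/4}\epsilon^{-5/2})$ | $\tilde\Theta(\epsilon^{-5/2})$ |

*Table 1: Sample complexity under mean-square smoothness, with polynomially many oracle calls, for fixed $d\ge6$, $\sigma$, $L$ and $\Delta$. The previous upper bound is the better of R-SPIDER and the union bound. The previous lower bound is from [6].*

### 1.1 Related Work

**Variance reduction and sample complexity.** SPIDER is due to Fang et al. [2]. Riemannian versions appear in [1, 3], following Riemannian SVRG [4]. Arjevani et al. [5] proved that $\epsilon^{-3}$ is optimal when samples cannot be revisited and the dimension is polynomial in $1/\epsilon$. Arora et al. [6] proved an $\Omega(\epsilon^{-2})$ sample lower bound, and noted that nothing beyond the convex case was known. Our first algorithm combines their dyadic form of SPIDER with the stable median of Feldman and Steinke [7]. Reusing data through differential privacy goes back to [8], and was applied to nonconvex optimization in [9].

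**Riemannian lower bounds.** Hamilton and Moitra [10] and Criscitiello and Boumal [11] showed that negative curvature increases the number of *queries* needed in geodesically convex optimization. Tight bounds for Lipschitz objectives followed [12, 13]. These results do not bound the number of samples when samples can be reused.

**Sources of our techniques.** We build on the fingerprinting attacks of Hardt and Ullman [14] and Steinke and Ullman [15], and on the Beta prior calculation of [16]. The attacker in [14, 15] knows the population. Here the questions must be public, as in the balanced models of [17, 18]. We therefore extract the missing information from the estimator and check it hierarchically, in the spirit of Schulman [19]. To hide saddle points, we couple a hard vector field to a bilinear term and a quadratic penalty. This idea comes from hardness proofs for min-max optimization [20, 21].

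## 2 Preliminaries

We write $\mathrm{Exp}$ for the exponential map and $\Gamma$ for parallel transport along a given path. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors.

**Function classes.** Throughout, $\nabla f=\mathbb E\nabla f(\cdot;\xi)$ and $\epsilon\le\sigma$.

**Assumption 1 (Bounded objective).** $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 3 (Mean-square smoothness).** Along every geodesic of length $l$ from $x$ to $y$,
$$\mathbb E\|\nabla f(y;\xi)-\Gamma\nabla f(x;\xi)\|^2\le L^2l^2 .$$

Assumption 3 implies that $f$ is $L$-smooth, and it is all that the variance analysis in [1] uses. If the inequality holds for every $\xi$ without the expectation, we speak of *individual smoothness*.

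**Oracle model.** An algorithm knows $\mathcal M$, $x_0$ and the parameters. Independent samples $\xi_1,\dots,\xi_N$ are drawn. The algorithm makes at most $Q$ adaptive calls
$$(i,x)\mapsto\big(f(x;\xi_i),\nabla f(x;\xi_i)\big).$$
It *succeeds* if its output satisfies $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$.

We use two known results.

**Lemma 1 (Stable median [7]).** Let $\mathcal T\subset\mathbb R$ be finite. There is an efficient mechanism that uses $b\sqrt k\,\mathrm{polylog}(k|\mathcal T|/\beta)$ samples and answers $k$ adaptively chosen statistics $\varphi(\xi_1,\dots,\xi_b)\in\mathcal T$. With probability at least $1-\beta$, every answer $v$ satisfies $\Pr[\varphi\le v]\ge1/4$ and $\Pr[\varphi\ge v]\ge1/4$, where $\varphi$ is evaluated on a fresh batch.

In particular, the answer lies in every interval that contains $\varphi$ with probability greater than $3/4$.

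**Lemma 2 (Sperner's problem [22]).** Consider the regular triangulation of a triangle with $D$ subdivisions per side. A randomized algorithm that finds a trichromatic cell of every Sperner colouring with probability at least $2/3$ must query $\Omega(\sqrt D)$ colours.

## 3 Sample Complexity

### 3.1 Arbitrary curvature

Algorithm 1 arranges the corrections of R-SPIDER dyadically and keeps one pool of samples for each level. The call $\mathrm{Est}_j[Y]$ estimates the mean of a random tangent vector $Y(\xi)$. It applies Lemma 1, on pool $j$, to each coordinate of the average of $b_j$ copies of $Y$. Transport is along the path of the iterates. The parameters are
$$T=\lceil11L\Delta/\epsilon^2\rceil,\qquad j_*=\lceil\log_2(\sigma/\epsilon)\rceil,\qquad b_j=576(j_*+1)^2\,4^j .\tag{2}$$

> **Algorithm 1: R-SPIDER with sample reuse**
>
> For $t=0,\dots,T$:
> 1. Let $j\le j_*$ be the largest integer such that $2^j$ divides $t$.
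> 2. If $j=j_*$, set $v_t\leftarrow\mathrm{Est}_j[\nabla f(x_t;\xi)]$.
> 3. Otherwise, set $v_t\leftarrow\Gamma v_{t-2^j}+\mathrm{Est}_j[\nabla f(x_t;\xi)-\Gamma\nabla f(x_{t-2^j};\xi)]$.
> 4. If $\|v_t\|\le3\epsilon/4$, return $x_t$.
> 5. Set $x_{t+1}\leftarrow\mathrm{Exp}_{x_t}\big(-\frac{\epsilon}{4L}\,v_t/\|v_t\|\big)$.

**Theorem 1 (Curvature independent rate).** Under Assumptions 1–3, Algorithm 1 succeeds on every complete manifold with polynomially many oracle calls and
$$N=\tilde O\left(\frac{\sigma^2}{\epsilon^2}\sqrt{d\Big(1+\frac{L\Delta}{\sigma\epsilon}\Big)}\right).$$

*Proof.* See Appendix A. Corrections with large variance are rare, and each pool pays only for the square root of its number of uses. ∎

### 3.2 Bounded curvature

When the curvature is small, we can search a large ball with few adaptive statistics. Let $r=\Delta/(\epsilon(1+\zeta))$.

> **Algorithm 2: Descent over nets**
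>
> Set $x\leftarrow x_0$. Repeat at most $50(1+\zeta)+1$ times:
> 1. Take a maximal $\epsilon/(8L)$-separated subset $\mathcal N$ of the ball $B(x,r)$.
> 2. Repeatedly halve $\mathcal N$, keeping the half on which the estimated minimum of $f-f(x)$ is smaller, until one point $y$ remains. All estimates use Lemma 1.
> 3. If the estimate of $f(y)-f(x)$ is at most $-\epsilon r/32$, set $x\leftarrow y$. Otherwise, estimate the gradients on all of $\mathcal N$ from a fresh batch, and return the point whose estimate has the smallest norm.

**Theorem 2 (Curvature dependent rate).** Fix $d$, and suppose that the Ricci curvature is at least $-(d-1)K$. Under Assumptions 1–3, polynomially many oracle calls and $N=\tilde O(\sigma^2\epsilon^{-2}\sqrt{1+\zeta})$ samples suffice.

*Proof.* See Appendix B. ∎

### 3.3 Lower bound

**Theorem 3 (Main theorem).** There is an absolute constant $C$ with the following property. Let $d\ge6$ and $Q\ge3$, and put
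$$\Lambda=\min\Big\{\frac{\sqrt K\Delta}{\epsilon},\ \frac{L\Delta}{\sigma\epsilon}\Big\},\qquad\iota=\log(Q\Lambda).$$
Suppose that $\Lambda\ge\max\{3,C\iota^9\}$ and $\sigma/\epsilon\ge C\iota^3$. Then $\mathbb R^d$ carries a complete smooth metric with sectional curvatures in $[-K,K]$ for which the following holds. Every algorithm that makes at most $Q$ calls and succeeds on all instances satisfying Assumptions 1–3 uses
$$N\ \ge\ \frac{1}{C\iota^{12}}\cdot\frac{\sigma^2}{\epsilon^2}\sqrt\Lambda$$
samples. Under individual smoothness, the same statement holds with $\Lambda=\min\{\sqrt K\Delta/\epsilon,\ L\Delta/\sigma^2\}$.

*Proof.* See Appendix C. We build a public tree of about $\Lambda$ successive questions that cannot be answered well from much fewer than $\sqrt\Lambda$ informative samples. Exponential volume growth lets a point of a six-dimensional manifold encode all the answers, and wrong answers raise the objective.

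The main obstacle is topological. Raising the objective on the wrong answers creates saddle points, and a saddle point is a valid output. We arrange that these saddles have at least two ascending and two descending directions. We then show that such saddles can be hidden behind Sperner's problem. ∎

Theorems 1–3 give the following characterization.

**Corollary 4.** Fix $d\ge6$. In the parameter range of Theorem 3, the worst-case sample complexity of (1) under Assumptions 1–3, with polynomially many calls and curvature in $[-K,K]$, is
$$\tilde\Theta\left(\frac{\sigma^2\sqrt\Delta}{\epsilon^{5/2}}\,\min\Big\{K^{1/4},\sqrt{L/\sigma}\Big\}\right).$$

The exponent of $1/\epsilon$ is thus $2$ when $K=0$ and $5/2$ for every fixed $K>0$. Allowing $\exp(\epsilon^{-o(1)})$ calls does not change it. Under individual smoothness, for $L\Delta\gg\sigma^2$, a curvature independent method needs $\tilde\Omega(\sigma\sqrt{L\Delta}/\epsilon^2)$ samples. In flat space the dependence on $L\Delta$ is only logarithmic.

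## 4 Discussion

Variance reduction makes the high-dimensional rate $\epsilon^{-3}$ independent of curvature. In fixed dimension it caps the statistical cost of curvature, and Theorem 3 shows that this cap is optimal.

Several cases are not settled here. Our lower bound says nothing about estimators with unlimited oracle calls. The hard manifold has curvature of both signs, so hyperbolic space is not covered, and neither are dimensions two to five. We have not determined the dependence on a growing dimension. Finally, under individual smoothness our bounds match only for $\zeta\le L\Delta/\sigma^2$.

# Appendix

## A Proof of Theorem 1

*First*, suppose that $\|v_t-\nabla f(x_t)\|\le\epsilon/4$. If the algorithm stops, then $\|\nabla f(x_t)\|\le\epsilon$. Otherwise, smoothness gives
$$f(x_{t+1})-f(x_t)\le-\frac{\epsilon}{4L}\cdot\frac\epsilon2+\frac{\epsilon^2}{32L}=-\frac{3\epsilon^2}{32L}.$$
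So accurate estimates force termination by step $T$. They also keep $f(x_t)\le f(x_0)$, which implies $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}$.

*Second*, we prove accuracy by induction on $t$. In $\mathrm{Est}_j$, use orthonormal coordinates. Clip each batch average at $\pm2\sqrt{2L\Delta}$, and round it to a grid of mesh $\epsilon/(8(j_*+1)\sqrt d)$. By the induction hypothesis, the true mean lies in the clipping range.

Apply Lemma 1 to each pool with $\beta=1/(3(j_*+1))$, treating the other pools as part of the analyst. All the guarantees hold together with probability at least $2/3$.

A vector estimated at level $j$ has total variance at most $4^j\epsilon^2$. For $j=j_*$ this is Assumption 2. For $j<j_*$ it follows from Assumption 3 and Minkowski's inequality over $2^j$ steps. By Chebyshev's inequality, a coordinate with standard deviation $\sigma_i$ is answered within $3\sigma_i/\sqrt{b_j}$ plus the mesh. The error of the vector is therefore at most
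$$\frac{3\cdot2^j\epsilon}{\sqrt{b_j}}+\frac{\epsilon}{8(j_*+1)}=\frac{\epsilon}{4(j_*+1)}.$$
The level strictly increases along $t\mapsto t-2^j$, and transport is an isometry. Hence $v_t$ accumulates at most $j_*+1$ such errors, as required.

*Finally*, pool $j$ answers at most $d(1+T2^{-j})$ statistics. The total number of samples is
$$\sum_{j\le j_*}\tilde O\Big(4^j\sqrt{d(1+T2^{-j})}\Big),$$
which is dominated by its last term. Each step makes at most $2N$ oracle calls. ∎

## B Proof of Theorem 2

If $r<\epsilon/L$, then $1+\zeta>L\Delta/(\sigma\epsilon)$ and Theorem 1 suffices. Otherwise we run Algorithm 2. Put $\varrho=\epsilon/(8L)$. Since $r\sqrt K\le1$, the Bishop–Gromov inequality gives $|\mathcal N|=O_d((Lr/\epsilon)^d)$. Let $k_0$ be the base-two logarithm of this bound, rounded up.

*First*, suppose that $\|\nabla f\|>\epsilon/2$ on $\mathcal N$. Then $\|\nabla f\|>\epsilon/4$ on $B(x,r)$. Following the negative gradient flow for length $r/2$ gives a point $y_1$ with $f(y_1)\le f(x)-\epsilon r/8$.

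Take a geodesic step of length $\varrho$ from $y_1$ against the gradient. Then move to a point $y_2\in\mathcal N$ within distance $\varrho$. Two applications of smoothness give $f(y_2)\le f(y_1)+2L\varrho^2$. Hence
$$\min_{\mathcal N}f\le f(x)-\epsilon r/16.\tag{3}$$

*Second*, for $y\in\mathcal N$, integrating along a geodesic shows that $f(y;\xi)-f(x;\xi)$ has variance at most $\sigma^2r^2$. With a batch of size $\tilde O(\sigma^2/\epsilon^2)$, median-of-means estimates all these means within $\epsilon r/(400k_0)$, with probability $9/10$.

As the statistic for a subset of $\mathcal N$, take the minimum of these estimates. Clip it at $\pm(r\sqrt{2L\Delta}+Lr^2)$ and round it to mesh $\epsilon r/(400k_0)$. Lemma 1 with $\beta=1/6$ then gives every required minimum within $\epsilon r/(200k_0)$. Consequently, halving finds a point $y$ with $f(y)\le\min_{\mathcal N}f+\epsilon r/100$.

*Finally*, every accepted move decreases $f$ by at least $\epsilon r/50$, so there are at most $50(1+\zeta)$ of them. When a move is rejected, (3) fails, so $\mathcal N$ contains a point with gradient norm at most $\epsilon/2$. A fresh batch of size $\tilde O(\sigma^2/\epsilon^2)$ estimates all gradients on $\mathcal N$ within $\epsilon/4$, with probability $5/6$. The output is then $\epsilon$-stationary. We used $\tilde O(1+\zeta)$ statistics, so Lemma 1 gives the sample bound. ∎

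## C Proof of Theorem 3

The proof has four steps. We construct hard questions, show how to hide saddle points, assemble the objective, and rescale it. Throughout, $m=2^J$ with $J$ sufficiently large.

### C.1 Hard public questions

A *questionnaire* of depth $R$ assigns to each string $\mathbf a\in\{\pm1\}^{<R}$ a question $q_{\mathbf a}$, which is a $\pm1$-valued function of a *record* $X$. If $X$ has law $P$, the cost of a full string of answers is
$$\mathrm{cost}(\mathbf a)=\sum_{t=1}^RP\big(q_{\mathbf a_{<t}}(X)\ne a_t\big)^J .$$
For every question, one of the two answers contributes at most $2^{-J}=1/m$.

**Lemma 3.** There are a questionnaire of depth $R\in[m^2,4Jm^2]$ and a random law $P$ with the following property. Any randomized estimator that sees $n\le cm/J^3$ independent records outputs a string of cost at most $m^2/100$ with probability at most $1/10$.

*Proof.* **Records.** There are two kinds of questions. A *tracing* question is asked once. A *control* question is repeated an odd number of times, and only the majority answer is retained. The *history* is the list of retained answers. A *node* $v$ is a history that immediately precedes a tracing question, and $a_v$ denotes the answer given there.

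Let $\alpha=c_0/J$ for a small constant $c_0$. For each node, independently draw $p_v$ with $(1+p_v)/2\sim\mathrm{Beta}(\alpha,\alpha)$. A raw record consists of independent signs $X_v^*$ with means $p_v$. The record $X$ has $X_v=X_v^*$, except at the entries erased by the rule below, where $X_v=0$.

**Questions.** Put $\tau=Jm$ and $\bar\tau=(2J+3)\tau$. The questions come in blocks $b=1,\dots,m$. A block is *live* from its start until it is discarded. Let $\mathcal L_b$ be the set of nodes in the earlier blocks that are live when block $b$ starts. Define
$$S_b(X)=\sum_{v\in\mathcal L_b}a_vX_v,\qquad\mu_b=\sum_{v\in\mathcal L_b}a_vp_v .$$
Block $b$ has three parts.

1. *Centering.* Bisect $[-m^2,m^2]$ using $2J+1$ control questions "is $S_b(X)$ at least the midpoint?" Each is repeated $m+1$ times. Let $\hat\mu_b$ be the left end of the final unit interval.
2. *Tracing.* Ask $m$ tracing questions "is $X_v\ge0$?", where $v$ is the current node.
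3. *Audits.* Go through the dyadic intervals $I$ of blocks that end at $b$ and have size $2^j\ge2$, from smallest to largest. Ask the control question "is $|S_{b'}(X)-\hat\mu_{b'}|\le(2j+1)\tau$ for all live $b'\in I$?", repeated $2^jm+1$ times. If the answer is no, discard all blocks of $I$.

An entry at a node of block $b$ is erased exactly when $|S_{b'}(X)-\hat\mu_{b'}|>\bar\tau$ for some currently live $b'\le b$. Neither the questions nor the erasure rule involve $p$. The depth lies in $[m^2,4Jm^2]$, and there are at most $4^{m^2}$ full histories.

Discarding a block also discards all existing later blocks. So, as long as $b$ is live, the set of live blocks before it does not change.

**What a low cost implies.** Fix $p$ and a string of cost at most $m^2/100$. Call a record *typical* if $|S_b(X^*)-\mu_b|\le\tau$ for all $b$. By Hoeffding's inequality, a record is atypical with probability at most $2me^{-J^2/2}\le1/m$.

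Call $|\hat\mu_b-\mu_b|$ the *offset* of block $b$. Call a set of blocks *sound* if all its offsets are at most $\bar\tau-\tau$. Induction over the live blocks gives the following fact.

$(\ast)$ If the live blocks before $b$ are sound, then a typical record has no erasures in them, and so $|S_b(X)-\mu_b|\le\tau$.

A retained control answer is a *lie* if every typical record disagrees with it. A dyadic interval is *honest* if its audit is not a lie. A single block is honest if its centering contains no lie. A dishonest interval of size $2^j$ contributes at least
$$\tfrac12\,2^jm\,(1-1/m)^J\ge2^jm/4$$
to the cost.

Suppose that $I$ is honest, has size $2^j$, and starts with sound live blocks. We claim that, immediately after its audit, all its live blocks have offset at most $(2j+2)\tau$.

For $j=0$ there is no audit, and $(\ast)$ shows that bisection gives offset at most $\tau+1$. For $j\ge1$, suppose the claim fails, and take the first live block of $I$ that violates it. By $(\ast)$, every typical record fails the audit at that block. The answer was yes, so it was a lie. This proves the claim.

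Call a block *clean* if all dyadic intervals containing it, and all their children, are honest. Descending from the root and using the claim, we see that each of these intervals starts with sound live blocks.

Consider the audit of an interval of size $2^j$ that contains a clean block. The claim for its two children bounds all its live offsets by $2j\tau$. By $(\ast)$, every typical record passes the audit, so the interval is not discarded. Thus a clean block stays live to the end, and typical records have no erasures in it.

The root is honest, since otherwise the cost would be at least $m^2/4$. Any other dishonest interval of size $2^j$ makes at most $2^{j+1}$ blocks unclean. Hence at most $0.08m$ blocks are unclean.

**The answers correlate with $p$.** Call a node *extreme* if $|p_v|\ge1-1/J$. A node fails to be extreme with probability at most $2\alpha\log(2J)$. The probability that some history contains more than $m^2/10$ non-extreme nodes is therefore at most
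$$8^{m^2}\big(2\alpha\log(2J)\big)^{m^2/10}\le1/20$$
for small $c_0$. Exclude this event.

At an extreme node of a clean block, the answer $a_v=-\mathrm{sign}(p_v)$ costs at least $(1-1/J)^J\ge1/4$. There are at most $0.04m^2$ such answers. Writing $\mathcal L$ for the nodes that are live at the end, we obtain
$$\sum_{v\in\mathcal L}a_vp_v\ge0.78(1-1/J)m^2-0.22m^2\ge m^2/2.\tag{4}$$

**No single record contributes much.** The root is honest, so the blocks that are live at the end are sound. For any record $X$, those in which $X$ is not erased form an initial segment. If this segment is nonempty and $b$ is its last block, then $S_b(X)-\mu_b\le2\bar\tau$. In all cases,
$$\sum_{v\in\mathcal L:\,X_v\ne0}a_v(X_v-p_v)\le2\bar\tau+2m\le5J^2m.\tag{5}$$

**The posterior.** Condition on the records $X^1,\dots,X^n$ and on the estimator's randomness. This fixes its output and $\mathcal L$. Let $n_v$ be the number of records not erased at $v$, and let $\Sigma_v=\sum_iX_v^i$.

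Erasure is a known function of earlier entries, so the likelihood is
$$\prod_v\ \prod_{i:\,X_v^i\ne0}\frac{1+X_v^ip_v}{2}.$$
The $p_v$ are therefore conditionally independent. By conjugacy, their means are $\Sigma_v/(n_v+2\alpha)$ and their variances are at most $1/(n_v+2\alpha+1)$. It follows that
$$Y=\sum_{v\in\mathcal L}a_v\big(\Sigma_v-(n_v+2\alpha)p_v\big)$$
has conditional mean zero and variance at most $m^2(n+1)$.

If $n\le\alpha m/(10J^2)$, then (4) and (5) imply
$$Y\le5J^2mn-\alpha m^2\le-\alpha m^2/2 .$$
By Chebyshev's inequality, this has probability at most $1/20$ for large $J$. Adding the excluded event proves the lemma. ∎

### C.2 Hiding saddle points

**Lemma 4.** To each Sperner colouring with $D$ subdivisions one can associate a smooth map $G:\mathbb R^2\to\mathbb R^2$ such that:

- $|G(s)-s|\le4$, and the first and second derivatives of $G$ are $O(D)$ and $O(D^2)$;
- near any point, $G$ is determined by $O(1)$ colours;
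- if $|G(s)|<1/4$, then $s$ lies in a trichromatic cell.

*Proof.* Take the triangle to be equilateral, with unit vertices $e_1,e_2,e_3$. Send each grid point of colour $i$ to $e_i$, and interpolate linearly to get a map $g$. A cell that is not trichromatic maps into a side, where $|g|\ge1/2$.

For a boundary point $s$ and $t\in[1,2]$, set $g(ts)=(2-t)g(s)+2(t-1)s$. Farther out, let $g$ be the identity. The points $s$ and $g(s)$ lie on a common side, so $|g|\ge1/2$ outside the triangle.

The map $g$ is $O(D)$-Lipschitz. Convolve it with a radial mollifier of radius $c/D$, so that $|G-g|\le1/4$. ∎

We now fix three functions.

- $\phi(y)=\cos y_1+\cos y_2+\cos y_3$ on $\mathbb R^3$.
- $\Phi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/8,\infty)$.
- $W\ge0$ is a smooth, radial, radially nondecreasing function on $\mathbb R^2$ with bounded first and second derivatives. It vanishes for $|s|\le1$, and $|\nabla W|\ge1$ for $|s|\ge3$.

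The next lemma raises the region $\{\phi\ge-1/8\}$ from height $0$ to height $1$ as a clock variable $u$ advances. Any point that rises appreciably either has a gradient in the other variables or solves Sperner's problem.

**Lemma 5 (Lifting).** There are an absolute constant $\rho>0$, a duration $U=O(J\log D)$, and a smooth function $w:\mathbb R\to[1,D]$ with the following properties. We have $w=1$ outside $(0,U)$, and the first two derivatives of $\log w$ are $O(1)$. For each $G$ from Lemma 4, there is a smooth function $h(u,y,s)\in[0,1]$ such that:

1. $h=0$ for $u\le0$, and $h=\Phi(\phi(y)+1/4)$ for $u\ge U$.
2. The first and second derivatives of $h$ with respect to $\partial_u$, $\partial_y$ and $w^{-1}\partial_s$ are $O(1)$. The value of $h$ depends on $G$ only through $G(s/\rho)$.
3. Write $\nabla^\perp=(\nabla_y,w^{-1}\nabla_s)$. If $|G(s/\rho)|\ge1/4$, then for every $\kappa\in[0,1]$,
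$$\kappa\,\partial_uh\le C\|\nabla^\perp(\kappa h+W)\|+C/m.\tag{6}$$

*Proof.* **A base function.** All constructions are $2\pi$-periodic in each $y_i$. The function
$$\phi(y)+\frac12+\frac{|s|^2}{1+|s|^2}$$
on $\mathbb R^5$ has nondegenerate critical points, with values $7/2$, $3/2$, $-1/2$ and $-5/2$. Call those with positive value *peaks*. They have index $3$ or $2$.

Use coordinates centered at a peak, and write $y'=(y_1,y_2)$. By the Morse lemma, a local diffeomorphism brings the function to the form
$$\text{const}+\langle s,y'\rangle\pm y_3^2.\tag{7}$$
Reflecting $y_3$ if necessary, we may assume that this diffeomorphism preserves orientation. Its germ then extends to a diffeomorphism supported within distance $1/100$ of the peak [23].

Composing with these diffeomorphisms gives a function $H$ with the same critical points and values. It satisfies $\phi+1/4\le H\le5$, and it equals (7) on a small ball about each peak.

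Choose cutoffs $\chi_1,\chi_2$ with values in $[0,1]$, supported in these balls. Require $\chi_1=1$ near each peak and $\chi_2=1$ near the support of $\chi_1$. In the centered coordinates, put
$$E=\chi_2|y|^2,\qquad V=\chi_2\,\langle\rho G(s/\rho)-s,\ y'\rangle .$$
For $\nu>0$ and $\beta=4\rho^2/\nu$, we have
$$|V|\le4\rho\chi_2|y|\le\nu E+\beta.\tag{8}$$

On the balls, $|\nabla H|$ is at least the distance to the peak, while $\nabla E$ and $\nabla\chi_1$ vanish at the peak. So we can fix $\nu<1/12$ such that, everywhere,
$$\nu(|\nabla E|+|\nabla\chi_1|)\le|\nabla H|/2.\tag{9}$$
Put $\delta=\rho/(8\max|\nabla\chi_1|)$, and fix $\rho$ so small that $2\beta<\delta\le\nu$. This is possible because $\beta$ is quadratic in $\rho$ and $\delta$ is linear. Let $\lambda=1+(\delta-2\beta)/5>1$.

**One cycle.** A *move* between two functions interpolates linearly between them in unit time, using a smooth nondecreasing weight that is constant near both ends. Write $\tilde H$ for the current function. A cycle moves successively through
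$$
\begin{aligned}
H_0&=H,\\
H_1&=H+\nu E,\\
H_2&=H+V-\beta,\\
H_3&=H+V-\beta+\delta\chi_1,\\
H_4&=H-\nu E-2\beta+\delta\chi_1,\\
H_5&=H-2\beta+\delta,\\
H_6&=\lambda H.
\end{aligned}
$$
We pause at $H_1$ to raise $w$ from $1$ to $D$, and at $H_4$ to lower it back to $1$. Each pause takes time $O(\log D)$. Whenever $G$ appears we have $w=D$, so the derivatives listed in part 2 are bounded for $\tilde H$.

We show that
$$\partial_u\tilde H\le C\|\nabla^\perp\tilde H\|\tag{10}$$
at all the points where we need it. During the pauses it is trivial.

*Moves $H_1\to H_2$, $H_3\to H_4$ and $H_5\to H_6$.* These are pointwise nonincreasing, by (8) and $H\le5$.

*Move $H_2\to H_3$.* Only the support of $\chi_1$ changes. There, for some $\theta\in[0,1]$,
$$\nabla_{y'}\tilde H=\rho G(s/\rho)+\theta\delta\nabla_{y'}\chi_1 .$$
If $|G(s/\rho)|\ge1/4$, this has norm at least $\rho/8$. So (10) holds using the $y$-gradient alone.

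*Moves $H_0\to H_1$ and $H_4\to H_5$.* Here $w=1$, and (9) gives $\|\nabla^\perp\tilde H\|\ge|\nabla H|/2$. The increments are $\nu E$ and $\nu E+\delta(1-\chi_1)$. Both are smooth and vanish at the peaks.

The set $\{H\ge-1/4,\ |s|\le3\}$ is compact modulo periods, and its only critical points are the nondegenerate peaks. So both increments are at most $C|\nabla H|$ on this set. Since $|\tilde H-H|<1/4$, inequality (10) holds wherever $\tilde H>0$ and $|s|\le3$.

**Iterating.** Choose $k=O(J)$ with $\lambda^{-k}\le1/m$. First move from $0$ to $\lambda^{-k}H$. Then run $k$ cycles, multiplied by $\lambda^{-k},\dots,\lambda^{-1}$, to arrive at $H$. Finally move down to $\phi+1/4$. Set $h=\Phi(\tilde H)$. Parts 1 and 2 follow.

It remains to prove (6). In the first move, $\partial_uh\le C/m$. In nonincreasing moves there is nothing to prove. Inequality (10) is preserved by positive scaling and by composition with $\Phi$, and $\Phi'(\tilde H)=0$ where $\tilde H\le0$.

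In the moves $H_2\to H_3$, adding $W$ does not affect the $y$-gradient, so (6) holds. In the two remaining kinds of move, $\nabla_sh$ is a nonnegative multiple of $s$ wherever $\nabla W\ne0$. Therefore
$$\|\nabla^\perp(\kappa h+W)\|\ge\max\{\kappa\|\nabla^\perp h\|,\ |\nabla W|\}.$$
The first term gives (6) for $|s|\le3$, and the second gives it for $|s|\ge3$. ∎

### C.3 The manifold and the objective

We use coordinates $(u,z,s)\in\mathbb R\times\mathbb R^3\times\mathbb R^2$ and the metric
$$\mathfrak g=du^2+w_1(u)^2|dz|^2+w_2(u)^2|ds|^2 .$$
The functions $w_1,w_2$ are periodic and start at $1$. With $R$ from Lemma 3, one period has three parts.

1. For $t=1,\dots,9R$, first raise $w_1$ from $m^{t-1}$ to $m^t$ in time $O(J)$. Then hold it fixed on an interval $[u_t,u_t+U]$, during which $w_2(u)=w(u-u_t)$. At all other times $w_2=1$.
2. Hold the metric fixed during a *return window* of length $R$.
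3. Lower $w_1$ to $1$ in time $O(RJ)$.

The period $\Pi$ satisfies $m^2\le\Pi\le Cm^2J^2\log D$. We keep the first two derivatives of each $\log w_i$ bounded.

The metric dominates the Euclidean one, so it is complete. Its curvature operator is diagonal on coordinate planes, with eigenvalues of the forms $-w_i''/w_i$ and $-w_i'w_j'/(w_iw_j)$. Hence its sectional curvatures are $O(1)$. In the orthonormal frame $(\partial_u,w_1^{-1}\partial_z,w_2^{-1}\partial_s)$, the nonzero connection coefficients are $\pm w_i'/w_i=O(1)$. The metric depends on neither $G$ nor $P$.

**Encoding answers.** For $j=0,\dots,R$, partition $\mathbb R^3$ into half-open grid cubes of side $m^{-9j}$. Assign each cube a class $i\in\{1,\dots,8\}$ according to the parities of its three indices.

For each cube $B$, let $\psi_B\in[0,1]$ be a rescaled copy of a fixed smooth bump. It equals $1$ on $B$ and is supported in the open concentric cube of twice the side. Bumps of the same level and class have disjoint supports.

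We label each cube $B$ of level $j$ with a string $\mathbf a(B)$ of length $j$. At level zero the label is empty. If $B$ has level $j<R$ and class $i$, put $t(B)=9j+i$. A child of $B$ with center $z_0$ gets the label $\mathbf a(B)$ followed by $a=\mathrm{sign}\,\phi(m^{t(B)}z_0)$, with ties resolved as $+1$. Throughout that child,
$$a\,\phi(m^{t(B)}z)\ge-3/m\ge-1/8.\tag{11}$$
Let $\mathbf a(z)$ be the label of the cube of level $R$ that contains $z$.

**Charging for answers.** Let $h^{+}=h$, and let $h^{-}$ be $h$ with $y$ shifted by $(\pi,\pi,\pi)$. This shift negates $\phi$. For a tuple $\mathbf X$ of $J$ independent records, define
$$\kappa_t^a(z;\mathbf X)=\sum_{B:\,t(B)=t}\psi_B(z)\,\mathbf 1\big[q_{\mathbf a(B)}(X)\ne a\text{ for all }X\in\mathbf X\big],$$
$$A(u,z,s;\mathbf X)=\sum_{t=1}^{9R}\sum_{a=\pm1}\kappa_t^a(z;\mathbf X)\,h^a(u-u_t,\,m^tz,\,s).$$
In the return window, $\mathbb EA$ is a function $\bar A(z)$ of $z$ alone. All its terms are nonnegative. By (11) and part 1 of Lemma 5,
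$$\bar A(z)\ge\mathrm{cost}(\mathbf a(z)).\tag{12}$$

Let $\vartheta(u)$ increase smoothly from $0$ to $1$ during the return window, with first and second derivatives $O(1/R)$. Put $\eta=m^2/(100\Pi)$. For $u\in[0,\Pi]$, define
$$F_0=-\eta u+\eta\Pi\,\vartheta(u)+W(s),\qquad F_1=(1-\vartheta(u))\,A .$$
Both extend to smooth functions that are periodic in $u$. Let $F=F_0+\mathbb EF_1$.

**Lemma 6.** Suppose that $m\eta\ge C$. Then:

1. The Riemannian gradients and Hessians of $F_0$ and of every $F_1(\cdot;\mathbf X)$ are $O(1)$, and $F(0)-\inf F\le\eta\Pi$.
2. For an absolute constant $c_1\in(0,1)$, every point with $\|\nabla F\|<c_1\eta$ satisfies
$$|G(s/\rho)|<1/4\qquad\text{or}\qquad\mathrm{cost}(\mathbf a(z))\le m^2/100 .$$

*Proof.* The $t$-th term of $A$ vanishes before $u_t$. From then until the end of the return window, $w_1\ge m^t$. Its first and second frame derivatives during that time are $O(m^t/w_1)$, and these bounds form a geometric series. Also $|A|=O(R)$, which is offset by the derivatives of $\vartheta$.

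The connection coefficients are bounded, so the gradient and Hessian bounds follow. The gap bound holds because $F(0)=0$ and $F\ge-\eta\Pi$.

For part 2, take a point at which both alternatives fail. In the return window, (12) gives
$$\partial_uF=-\eta+\vartheta'(u)\big(m^2/100-\bar A(z)\big)\le-\eta .$$
Outside the return window and the intervals $[u_t,u_t+U]$, we have $\partial_uF=-\eta$.

Now let $u\in[u_t,u_t+U]$. At most one cube contributes to $\kappa_t^\pm$ at $z$. So one of the two means $\mathbb E\kappa_t^\pm(z)$ is at most $1/m$. Let $\kappa\in[0,1]$ be the other mean, and let $a$ be the corresponding answer.

The gradients of $\kappa_t^\pm$, and of the sum of all earlier terms, are $O(1/m)$. Treating $\kappa$ as a constant and writing $y=m^tz$, we obtain
$$\partial_uF=-\eta+\kappa\,\partial_uh^a+O(1/m),\qquad\nabla^\perp F=\nabla^\perp(\kappa h^a+W)+O(1/m).$$
Inequality (6) now yields $\partial_uF\le-\eta/2+C\|\nabla^\perp F\|$. Hence $\|\nabla F\|\ge\eta/(2C+2)$. ∎

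### C.4 Completing the proof

It suffices to treat $d=6$, since we can multiply the manifold by a Euclidean factor.

**Parameters.** Let $D=\lceil CQ^2\rceil$, and let $m$ be the largest power of two not exceeding $c\sqrt{\Lambda/\iota^3}$. Then
$$J\le\iota,\qquad\Pi\le Cm^2\iota^3,\qquad\eta\ge c\iota^{-3}.$$
The hypothesis $\Lambda\ge C\iota^9$ ensures that $J$ is large and that $m\eta\ge C$. Set
$$\gamma=\frac{2\epsilon}{c_1\eta},\qquad \pi_0=\frac{C\gamma^2}{\sigma^2},\qquad\ell=\frac{C\Delta}{\epsilon\Lambda}.$$
We have $\pi_0\le C\iota^6\epsilon^2/\sigma^2\le1$.

Equip $\mathbb R^6$ with the metric $\ell^2\mathfrak g$, and let $x_0=0$. A sample is $\xi=(Z,\mathbf X)$, where $Z\sim\mathrm{Bernoulli}(\pi_0)$ is independent of $\mathbf X$. Define
$$f(\cdot\,;\xi)=\gamma\ell\Big(F_0+\frac{Z}{\pi_0}F_1(\cdot\,;\mathbf X)\Big),\qquad\text{so that}\quad f=\gamma\ell F .$$

**The assumptions hold.** We use part 1 of Lemma 6. Choose the constants in $\pi_0$, $\ell$ and $m$ in that order.

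- The gradient variance is $O(\gamma^2/\pi_0)$, hence at most $\sigma^2$.
- The curvature is $O(\ell^{-2})$ in absolute value. This is at most $K$ because $\Lambda\le\sqrt K\Delta/\epsilon$.
- The mean-square smoothness constant is $O(\gamma/(\ell\sqrt{\pi_0}))=O(\sigma/\ell)$. This is at most $L$ when $\Lambda\le L\Delta/(\sigma\epsilon)$.
- The individual smoothness constant is $O(\gamma/(\ell\pi_0))=O(\sigma^2/(\epsilon\ell))$. This is at most $L$ when $\Lambda\le L\Delta/\sigma^2$.
- The gap is at most $\gamma\ell\eta\Pi=O(\Delta\Pi/\Lambda)$. This is at most $\Delta$ by the choice of $m$.

**The contradiction.** Suppose that an algorithm succeeds on all these instances with
$$N\le c\,\sigma^2\epsilon^{-2}\sqrt\Lambda\,\iota^{-12}.$$
Fix any Sperner colouring, and draw $P$ as in Lemma 3.

Only samples with $Z=1$ depend on records. By Markov's inequality, with probability at least $19/20$ they involve at most $20JN\pi_0$ records. For small $c$, this number is within the limit in Lemma 3. An estimator holding that many records can simulate the algorithm, giving up if it runs out.

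So the output $(u,z,s)$ satisfies $\mathrm{cost}(\mathbf a(z))\le m^2/100$ with probability at most $1/10+1/20$.

If $\|\nabla f\|\le\epsilon$ at the output, then $\|\nabla F\|_{\mathfrak g}\le c_1\eta/2$ there. By Lemmas 6 and 4, the point $s/\rho$ therefore lies in a trichromatic cell with probability at least
$$\frac23-\frac3{20}>\frac12 .$$

This holds for every colouring. We can thus solve Sperner's problem by drawing $P$ and the samples ourselves and running the algorithm. Each oracle call needs $O(1)$ colours. Running it twice and checking the resulting cells succeeds with probability at least $3/4$, using $O(Q)$ queries. For a large enough constant in $D$, this contradicts Lemma 2. ∎
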